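# FRANK-WOLFE WITH WEIGHTED AVERAGE GRADIENTS IN $\tilde O(d^{2/3})$ ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Li and Giannakis proved that Frank-Wolfe (FW) with weighted average gradients brings its generalized gap below $\epsilon$ in $O(N)$ iterations, where $N=LD^2/\epsilon$. This paper reduces the number of iterations by letting each one be a round of polynomially many simultaneous oracle calls. Under the same assumptions, $O(d^{2/3}\log^{5/2}(2dN))$ rounds of linear minimization suffice in dimension $d$. If the loss is smooth and convex on all of $\mathbb R^d$, the gradient calls fit in the same number of rounds. The bound is sublinear in the dimension and polylogarithmic in the accuracy, which is impossible with one call per round. A lower bound shows that the original $1/k$ rate cannot be improved during roughly the first $\sqrt d$ rounds.

***Index Terms*—** Frank-Wolfe method, weighted average gradients, parallel oracle complexity, randomized smoothing

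## 1. INTRODUCTION

The problem of interest is

$$\min_{x\in\mathcal X} f(x) \tag{1}$$

where $f$ is convex with $L$-Lipschitz gradient, and $\mathcal X\subset\mathbb R^d$ is a compact convex set of diameter at most $D$. Write $x^*$ for a solution. The FW method [2] accesses $\mathcal X$ through a linear minimization oracle (LMO), which returns $v(g)\in\arg\min_{v\in\mathcal X}\langle g,v\rangle$.

Zhang, Li and Giannakis [1] call the LMO at a weighted average of past gradients. Their Theorem 3 bounds a computable certificate, the generalized FW gap, by $O(LD^2/k)$ after $k$ iterations; see also [3]. Accuracy $\epsilon$ thus takes $O(N)$ iterations, with $N:=LD^2/\epsilon$.

Faster rates are known on strongly convex sets [4, 5], and logarithmic dependence on $1/\epsilon$ is possible in fixed dimension [6]. In general, however, $\Omega(\min\{N,d\})$ LMO calls are necessary [7, 8]. To use fewer iterations, one must make several calls in each.

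Dubois-Taine, Bach, Berthet and Taylor [9] do so by applying randomized smoothing [10] to the dual problem. They need $\tilde O(d^{1/4}N^{1/2})$ rounds. For nonsmooth minimization with a subgradient oracle, $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds suffice [11, 12]. These bounds exceed $d$ at inverse-polynomial accuracy. We know of no earlier bound for (1) that stays below $d$ in that regime.

The method below learns the covariance of the smoothing while it runs. There are three results.

i) Under the assumptions of [1], the generalized gap falls below $\epsilon$ in $\tilde O(d^{2/3})$ LMO rounds. Gradients are evaluated between rounds, at feasible points only.

ii) If $f$ is smooth and convex on $\mathbb R^d$, then $\tilde O(\min\{(dN)^{1/3},d^{2/3}\})$ rounds suffice for both oracles together. Up to logarithms, this improves on the iteration counts of [1] and [9] whenever $N\gg\sqrt d$.

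iii) With rounds of polynomial size, $\tilde\Omega(\min\{N,\sqrt d\})$ rounds are necessary.

The gain is in sequential depth. The total number of calls is polynomial in $d$ and $N$, and is much larger than in [1].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\xi\sim\mathcal N(0,I_d)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2dN)$.

## 2. PRELIMINARIES

The first three assumptions are those of [1], and are always in force.

**Assumption 1.** *(Smoothness.)* $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in\mathcal X$.

**Assumption 2.** *(Convexity.)* $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$ for $x,y\in\mathcal X$.

**Assumption 3.** *(Constraint set.)* $\mathcal X$ is convex and compact, with diameter at most $D$.

The fourth is used only where stated.

**Assumption 4.** *(Global loss.)* Assumptions 1 and 2 hold on $\mathbb R^d$, and $f$ can be queried anywhere.

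Let $\Phi$ be a weighted average of supporting hyperplanes $f(y)+\langle\nabla f(y),\cdot-y\rangle$. The generalized FW gap of $x\in\mathcal X$ is

$$\mathcal G(x,\Phi):=f(x)-\min_{v\in\mathcal X}\Phi(v)\ \ge\ f(x)-f(x^*). \tag{2}$$

It is evaluated by one LMO call at the averaged gradient. Alg. 1 attains $\mathcal G=O(LD^2/k)$ [1, Theorem 3].

> **Algorithm 1** FW-LA [1]
> 1. Take $x_0\in\mathcal X$ and $g_0=\nabla f(x_0)$.
> 2. For $k=0,1,\dots$, with $\eta_k=2/(k+2)$, set
>    $g_{k+1}=(1-\eta_k)g_k+\eta_k\nabla f(x_k)$ and $x_{k+1}=(1-\eta_k)x_k+\eta_k v(g_{k+1})$.

A *round* is a list of queries, to the LMO or to $(f,\nabla f)$, that is fixed before any of them is answered. When only LMO queries are grouped and counted, we speak of *LMO rounds*. Methods know $L$, $D$, $\epsilon\le LD^2$ and $x_0\in\mathcal X$, and use exact real arithmetic.

By translation and scaling, take $x_0=0$ and $L=D=1$, so that $\epsilon=1/N$. Put

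$$M:=100\,dN,\qquad \Lambda:=\ln M .$$

*Polynomial* means $M^{O(1)}$. An estimate has *high accuracy* if, for any constant $c$ we choose, its error and its failure probability can both be made at most $M^{-c}$. This choice affects only the exponent of the round size and the constant factor in the number of rounds.

## 3. FW WITH REWEIGHTED GAUSSIAN QUERIES

This section describes the method, three parameter choices, and their guarantees. The main proofs are in the Appendix.

### 3.1. Averaged gradients and averaged LMO answers

With $g_0=\nabla f(0)$, define the convex functions

$$\phi_1(y)=f(y)-f(0)-\langle g_0,y\rangle,\qquad \phi_2(y)=-\min_{v\in\mathcal X}\langle g_0+y,v\rangle .$$

Then $\|\nabla\phi_1(y)\|\le\|y\|$. Almost everywhere, $\nabla\phi_2(y)=-v(g_0+y)$, which has norm at most one.

Let $\bar\phi_i(m,A)=\mathbb E\phi_i(m+A\xi)$. This function is jointly convex and depends on $A$ only through $AA^\top$. For nonsingular $A$ it is smooth, and Gaussian integration by parts gives

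$$\nabla_A\bar\phi_i=\mathbb E[\nabla\phi_i(m+A\xi)\xi^\top]=H_iA,\qquad H_i:=\nabla_m^2\bar\phi_i\succeq0 . \tag{3}$$

The method keeps one Gaussian for each oracle. Their means $m_1=x$ and $m_2=u$ are meant to solve

$$u=\mathbb E\nabla\phi_1(x+A_1\xi)+\kappa_1x,\qquad x=\mathbb E\,v(g_0+u+A_2\xi), \tag{4}$$

where $\kappa_1>0$ is a regularization weight.

**Geometric interpretation.** Up to $\kappa_1x$, the direction $g_0+u$ is an average of gradients around $x$. In turn, $x$ is an average of LMO answers around that direction. So (4) describes a rest point of Alg. 1 when both queries are perturbed.

**Lemma 1.** *Suppose (4) holds, and let $\Phi$ be the expected supporting hyperplane at $x+A_1\xi$. Then $\mathcal G(x,\Phi)\le t_1+t_2+\kappa_1$, where $t_i=\mathbb E\langle\nabla\phi_i(m_i+A_i\xi),A_i\xi\rangle$.*

We also allow the covariances to adapt. For $\tau,\kappa_2>0$, let

$$\Psi=\frac{\kappa_1}{2}\|x\|^2+\sum_i\Big[\bar\phi_i(m_i,A_i)+\frac{\kappa_i}{2}\|A_i\|_F^2-\tau\ln|\det A_i|\Big].$$

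Stationarity in $A_i$ reads

$$H_i+\kappa_iI=\tau(A_iA_i^\top)^{-1}. \tag{5}$$

By (3) and (5), $t_i\le\tau d$. The bracket in $\Psi$ is the objective of Gaussian variational inference [13]. We follow its stationary points as $\tau$ decreases, in the manner of interior-point methods [14].

Given estimates $(\hat m_i,\hat A_i)$, we describe Gaussians by the *local coordinates*

$$m_i=\hat m_i+\hat A_iw_i,\qquad A_i=\hat A_iT_i,\qquad T_i=T_i^\top\succ0 .$$

Collect these in a vector $z$, using the Frobenius norm on matrices. The function $\Psi$ is convex in $z$. Let $S$ be the affine monotone map defined by

$$\langle S(z),\bar z-z\rangle=\langle x,\bar u\rangle-\langle u,\bar x\rangle .$$

A solution of (4) and (5) is a zero of $\nabla\Psi+S$. Progress toward it is measured by

$$G(\bar z,z)=\Psi(\bar z)-\Psi(z)+\langle S(z),\bar z-z\rangle .$$

A single batch of samples serves all nearby Gaussians once it is reweighted. For a fixed covariance this idea appears in [11, 12].

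**Lemma 2.** *Let $\|w\|\le1$ and $\|T-I\|_F\le1/10$, and let $\rho$ be the density of $\mathcal N(w,T^2)$ relative to $\mathcal N(0,I)$. Suppose $\|h(\xi)\|\le M^{O(1)}(1+\|\xi\|^2)$. With polynomially many independent standard Gaussian samples $\xi_j$, the weighted average*

$$\sum_j\rho(\xi_j)h(\xi_j)\Big/\sum_j\rho(\xi_j)$$

*estimates $\mathbb Eh(w+T\xi)$ to high accuracy.*

> **Algorithm 2** FW with reweighted Gaussian queries
> 1. Initialize $\hat x=\hat u=0$ and $\hat A_1,\hat A_2$.
> 2. For each new value of $\tau$, perform one *stage*:
>    - (a) Run the solver of Lemma 3 on a set $Z$. Read the new $\hat x,\hat A_1,\hat A_2$ from its output $\bar z$.
>    - (b) Set $\hat u$ to $\kappa_1\hat x$ plus a sample mean of $\nabla\phi_1(\hat x+\hat A_1\xi)$.
> 3. Return a sample mean of $v(g_0+\hat u+\hat A_2\xi)$. As its certificate $\Phi$, return a sample mean of the supporting hyperplanes at $\hat x+\hat A_1\xi$.

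The returned point is feasible, since it is an average of LMO answers.

### 3.2. Parameter choices

**FW with isotropic perturbations (FW-IP).** Let $\tau=1,\frac12,\frac14,\dots$, ending at the first value that is at most $\epsilon/6$. Set

$$\kappa_1=\tau,\qquad \hat A_1=\sqrt{\tau/d}\,I,\qquad \hat A_2=(\tau/\sqrt d)\,I,$$

$$Z=\{\|x\|\le1,\ \|u-\hat u\|\le14\sqrt\tau\}.$$

Here $T_i=I$ is fixed, so only the means are variables. The *center* at $\tau$ is the solution of (4).

**FW with adaptive perturbations (FW-AP).** Set

$$\kappa_1=\min\{\tau,M\},\qquad\kappa_2=M^{-40},\qquad\theta=c_0/\sqrt\Lambda,$$

where $c_0\le1/100$ is a small absolute constant. Start at $\tau=M^{50}$ with $\hat A_i=\sqrt{\tau/\kappa_i}\,I$. Each stage lowers $\ln\tau$ by $\theta/\sqrt d$, with the last decrease shortened to end at $\tau=1/M$. One more stage is then run at this final value. Use

$$Z=\{\|w_i\|\le2d^{1/4},\ \|T_i-I\|_F\le1/10,\ i=1,2\}.$$

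The center at $\tau$ is the solution of (4) and (5).

**FW with feasible gradient points (FW-FP).** Keep the parameters of FW-AP, but fix $A_1=0$ and drop its determinant from $\Psi$. The vector $x$ now serves as its own coordinate, and all conditions on $(w_i,T_i)$ or on covariances concern $i=2$ only.

Each stage begins with one LMO round at directions $g_0+\hat u+\hat A_2\xi_j$. With $P$ the convex hull of the answers, use

$$Z=\{x\in P,\ \|u\|\le2M,\ \|w_2\|\le2d^{1/4},\ \|T_2-I\|_F\le1/10\}.$$

The centers exist in all three cases (Appendix A). Each $Z$ is explicit, so no projection onto $\mathcal X$ is needed.

### 3.3. Convergence of FW-IP

All three variants use the following solver. It adapts Monteiro–Svaiter and ball-oracle acceleration [15, 16], and treats $S$ separately from $\Psi$ as in [17].

**Lemma 3.** *Let $Z$ be nonempty, with diameter at most $R$ in local coordinates, where $1\le R\le M^{O(1)}$. Suppose $\hat m_i,\hat A_i,\hat A_i^{-1}$ have polynomial norms. For any constant $c$, there is a procedure that uses $O(R^{2/3}\Lambda)$ rounds of polynomial size and, with probability at least $1-M^{-c}$, returns $\bar z\in Z$ with*

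$$\max_{z\in Z}G(\bar z,z)\le M^{-c}.$$

*For FW-FP these are LMO rounds, and polynomially many gradients are evaluated in $P$.*

For FW-IP we have $R=O(\sqrt{d/\tau})$, which leads to the first guarantee.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-1/M$, FW-IP returns $\mathcal G\le\epsilon$ after $O((dN)^{1/3}\Lambda)$ rounds of polynomial size.*

Theorem 1 is the FW counterpart of [11, 12]. Its dependence on $N$ is still polynomial, and adapting the covariances removes this.

### 3.4. Convergence of FW-AP

The key estimate bounds the curvature of a Gaussian average of a convex function under a change of covariance.

**Lemma 4.** *Let $\psi$ be convex on $\mathbb R^d$, with $\|\nabla\psi(y)\|\le B(1+\|y\|)$ almost everywhere. Put $J(w,T)=\mathbb E\psi(w+T\xi)$, and suppose $\nabla_w^2J(0,I)\preceq I$. Then, for every symmetric $W$,*

$$\frac{d^2}{dt^2}J(0,I+tW)\Big|_{t=0}\le C\sqrt d\,\ln(2+dB)\,\|W\|_F^2,$$

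*where $C$ is an absolute constant.*

Lemma 4 limits the distance between consecutive centers.

**Lemma 5.** *For FW-AP or FW-FP, let $1/M\le\tau'\le\tau\le M^{50}$ with $\ln(\tau/\tau')\le\theta/\sqrt d$. Denote the two centers by $(m_i,A_i)$ and $(m_i',A_i')$, using symmetric square roots. Then*

$$\|A_i^{-1}A_i'^{\,2}A_i^{-1}-I\|_F\le4\theta,\qquad \|A_i^{-1}(m_i'-m_i)\|\le d^{1/4},\qquad \|A_2(x'-x)\|\le2\theta\tau .$$

There are $O(\sqrt d\,\Lambda^{3/2})$ stages, and Lemma 3 solves each in $O(d^{1/6}\Lambda)$ rounds.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-1/M$, FW-AP returns $\mathcal G\le\epsilon$ after $O(d^{2/3}\Lambda^{5/2})$ rounds of polynomial size.*

### 3.5. Convergence of FW-FP

Without Assumption 4, gradients must be taken at points known to be feasible. The next lemma shows that one LMO round supplies enough such points for a whole stage.

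**Lemma 6.** *In FW-FP, suppose the center at $\tau$ has local coordinates with $\|w_2\|\le1/100$ and $\|T_2-I\|_F\le1/100$. For any constant $c$, a round of polynomial size ensures, with probability at least $1-M^{-c}$, that the next center satisfies*

$$\operatorname{dist}(x',P)\le2M^{-20}\sqrt\tau .$$

*If $\tau'=\tau$, the distance can be made at most $M^{-c}$.*

**Theorem 3.** *Under Assumptions 1–3 alone, with probability at least $1-1/M$, FW-FP returns $\mathcal G\le\epsilon$ after $O(d^{2/3}\Lambda^{5/2})$ LMO rounds of polynomial size. It evaluates polynomially many gradients, all in $\mathcal X$.*

The next statement expresses these guarantees in the form used in [1].

**Corollary 1.** *Under Assumptions 1–4, for each $k\ge2$ there is a method that uses $k$ rounds and, with probability at least $0.99$, attains*

$$\mathcal G=O\Big(LD^2\min\Big\{\frac1k,\ \frac{d\ln^3(dk)}{k^3},\ d\,e^{-c(k/d^{2/3})^{2/5}}\Big\}\Big).$$

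*Here $c>0$ is absolute, and the round size is polynomial in $d$ and the inverse relative accuracy. Under Assumptions 1–3, the first and third terms hold for LMO rounds.*

*Proof.* Use Alg. 1 for the first term. For the others, solve the round bounds of Theorems 1–3 for $N$. ∎

By (2), the same bounds hold for the optimality error.

## 4. A LOWER BOUND

Some dependence on $d$ is unavoidable. The proof of the next theorem adapts the hidden directions of Nemirovski [18] and the shielding idea of [11] to the LMO.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $d\ge Ck^2\ln(2kQ)$ and $f(x)=\|x\|^2/2$. Consider any randomized method that knows $f$ and makes $k$ LMO rounds of at most $Q$ calls each. There is an instance with $D=3$ on which, with probability at least $1/2$, its output $x$ is infeasible or satisfies*

$$f(x)-f(x^*)\ge\frac{LD^2}{144(k+1)} .$$

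Up to logarithms, Theorems 1 and 4 therefore identify $k\approx\sqrt d$ as the point where polynomial batches begin to beat the rate of [1].

## 5. CONCLUSIONS AND FUTURE WORK

Reweighting Gaussian queries with a learned covariance reduces the number of FW rounds from $O(LD^2/\epsilon)$ to $\tilde O(d^{2/3})$. No strong convexity or special structure of the constraint set is required.

Three questions remain open. The optimal exponent at high accuracy lies between $1/2$ and $2/3$. The gradient calls of FW-FP are still sequential. Finally, the round sizes are large polynomials that we have not optimized, and reducing them is a prerequisite for numerical tests.

## APPENDIX

### A. Centers, and proof of Lemma 1

**Existence and uniqueness.** Fix $m_i$. The bracket in $\Psi$ is strongly convex on symmetric $A_i\succ0$, and it diverges at the boundary and at infinity. So it has a unique minimizer, which is continuous in $m_i$. By (3), the minimizer satisfies $YA_i+A_iY=0$ with $Y=H_i+\kappa_iI-\tau A_i^{-2}$. This forces $Y=0$, which is (5).

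With these covariances, or with the prescribed ones, (4) defines a continuous map $x\mapsto u\mapsto\mathbb Ev$ from $\mathcal X$ to itself. Brouwer's theorem gives a center. It is unique, because $\Psi$ is strongly convex in $(x,A_1,A_2)$, $S$ is monotone, and (4) determines $u$.

**Three bounds.** In FW-AP and FW-FP, the centers satisfy

$$\|A_i\|\le\sqrt{\tau/\kappa_i},\qquad\|A_i^{-1}\|\le M/\sqrt\tau . \tag{6}$$

The first bound follows from (5). For the second, use $H_1\preceq I$ when $i=1$. When $i=2$, (3) gives $\|H_2A_2\|\le1$, and hence $\tau\|A_2^{-1}\|\le1+\sqrt{\kappa_2\tau}$.

Smoothness of $f$ gives

$$\|\mathbb E\nabla\phi_1(x+A\xi)-\mathbb E\nabla\phi_1(x'+A'\xi)\|\le\|x-x'\|+\|A-A'\|_F . \tag{7}$$

If $z'$ is the center of a stage with parameter $\tau'$, then $G(\bar z,z')$ is the Bregman divergence of $\Psi$. Provided $\bar T_i,T_i'\preceq1.1I$, this yields

$$G(\bar z,z')\ge\frac{\kappa_1}2\|\bar x-x'\|^2+\frac{\tau'}3\sum_i\|\bar T_i-T_i'\|_F^2 . \tag{8}$$

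**Proof of Lemma 1.** Jensen's inequality gives $\Phi(x)\ge f(x)-t_1$. Let $g=g_0+u$, so that $\Phi$ has slope $g-\kappa_1x$. For $y\in\mathcal X$,

$$\langle g+A_2\xi,\ v(g+A_2\xi)-y\rangle\le0 .$$

Taking expectations gives $\langle g,x-y\rangle\le t_2$. Hence $\Phi(x)-\Phi(y)\le t_2+\kappa_1$. ∎

### B. Proof of Lemma 2, and the output step

Work in an eigenbasis of $T$, with eigenvalues $\sigma_j$. For $p\in\{2,4\}$, let $r_j=p-(p-1)\sigma_j^2$, which is at least $0.37$. Direct integration gives

$$\mathbb E\rho^p=\prod_j\sigma_j^{1-p}r_j^{-1/2}\exp\big(p(p-1)w_j^2/(2r_j)\big).$$

The logarithm of $\sigma_j^{1-p}r_j^{-1/2}$ vanishes at $\sigma_j=1$, and so does its derivative. Therefore

$$\ln\mathbb E\rho^p=O(\|w\|^2+\|T-I\|_F^2). \tag{9}$$

By Cauchy–Schwarz, $\rho$ and $\rho h$ have polynomial second moments. Apply Chebyshev's inequality to the two sample means. ∎

**Output step.** We claim that if the last center is known to high accuracy, then step 3 of Alg. 2 increases the bound of Lemma 1 by at most $\epsilon/2$.

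By (9) with $p=2$, the estimated Gaussians are arbitrarily polynomially close to the exact ones in $\chi^2$ divergence. So sample means of functions with polynomial moments approximate the exact expectations to high accuracy.

Apply this to three quantities:

- the answer $v(g_0+y)$;
- the coefficients of the supporting hyperplanes of $\phi_1$;
- the number $\langle g_0,v(g_0+y)\rangle-\min_{\mathcal X}\langle g_0,\cdot\rangle$, which lies in $[0,\|y\|]$.

Since $\phi_1$ is 1-Lipschitz on $\mathcal X$, both terms of (2) are approximated to high accuracy, whatever the size of $g_0$. This proves the claim.

### C. Proof of Lemma 3

On $Z$, the maps $\nabla\Psi$ and $S$ have polynomial norms and Lipschitz constants. For the Gaussian averages, this follows by differentiating the density, since $0.9I\preceq T_i\preceq1.1I$.

**What one round provides.** Take a segment in $Z$, and place points along it with spacing at most $1/2$. At each point, with local mean $w_i$, query oracle $i$ at polynomially many samples $\hat m_i+\hat A_i(w_i+\xi_j)$.

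By (3) and Lemma 2, we can now estimate $\nabla\Psi$ to high accuracy at any point of $Z$ within $1/2$ of the segment. Each estimate uses a fresh portion of the samples, so polynomially many evaluation points may be chosen adaptively. In FW-FP, $\nabla\phi_1$ is evaluated directly at points of $P$.

**The iteration.** Put $\beta=R^{-2/3}$ and $r=1/(2\beta)$. Take $\bar z_0=z_0\in Z$. Choose an inverse-polynomial $\alpha_0>0$ with $\alpha_0G(\bar z_0,z)\le1$ for all $z\in Z$.

Round $t$ samples along the segment $[\bar z_t,z_t]$. For $0\le a\le\beta\alpha_t$, define

$$F_a(z)=z-z_t+a\Big[\nabla\Psi\Big(\frac{\alpha_t\bar z_t+az}{\alpha_t+a}\Big)+S(z)\Big].$$

Let $z(a)$ solve the variational inequality for $F_a$ on $Z\cap\{\|z-z_t\|\le r\}$. On this set, the argument of $\nabla\Psi$ is within $\beta r=1/2$ of the segment.

The map $F_a$ is 1-strongly monotone, and it is polynomially Lipschitz in $(z,a)$. Projected steps of a suitable inverse-polynomial size therefore contract by a factor $1-M^{-O(1)}$. They compute $z(a)$ to high accuracy with no further round. Moreover, $z(a)$ is polynomially Lipschitz in $a$, and $z(0)=z_t$.

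A search over a polynomial grid thus finds $a$, and an approximation $z_{t+1}\in Z$ of $z(a)$, such that $\|z(a)-z_t\|<r$ and

$$a=\beta\alpha_t\qquad\text{or}\qquad\|z_{t+1}-z_t\|\ge r/2 .$$

The ball constraint is inactive at $z(a)$. Hence $\langle F_a(z_{t+1}),z_{t+1}-z\rangle\le\eta$ for all $z\in Z$, where $\eta$ is any inverse polynomial we choose. Set

$$\alpha_{t+1}=\alpha_t+a,\qquad \bar z_{t+1}=(\alpha_t\bar z_t+az_{t+1})/\alpha_{t+1}.$$

**Counting rounds.** Convexity of $\Psi$ and monotonicity of $S$ give, for $z\in Z$,

$$\begin{aligned}\alpha_{t+1}G(\bar z_{t+1},z)-\alpha_tG(\bar z_t,z)&\le a\langle\nabla\Psi(\bar z_{t+1})+S(z_{t+1}),\,z_{t+1}-z\rangle\\&\le\tfrac12\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2-\|z_{t+1}-z_t\|^2\big)+\eta .\end{aligned}$$

Choose $\eta$ so that the errors sum to at most one over the claimed number of rounds. Then

$$\alpha_tG(\bar z_t,z)+\tfrac12\sum_{j<t}\|z_{j+1}-z_j\|^2\le3R^2 .$$

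If $z$ solves the variational inequality for $\nabla\Psi+S$ on $Z$, then $G(\bar z_t,z)\ge0$. So only $O(R^2/r^2)=O(R^{2/3})$ steps have length at least $r/2$. Every other step multiplies $\alpha_t$ by $1+\beta$. After $O(R^{2/3}\Lambda)$ rounds we have $\alpha_t\ge3R^2M^c$, and the lemma follows. ∎

### D. Proof of Theorem 1

At the center for $\tau$, we have $t_1\le\|A_1\|_F^2=\tau$ and $t_2\le\mathbb E\|A_2\xi\|\le\tau$. By Lemma 1, its gap is at most $3\tau$.

Under Assumption 4, smoothness and the optimality of $x^*$ give

$$\tfrac12\|\nabla f(x)-\nabla f(x^*)\|^2\le f(x)-f(x^*)\le3\tau .$$

With (4) and (7), it follows that $\|u-\nabla\phi_1(x^*)\|\le\sqrt{6\tau}+\sqrt\tau+\tau\le5\sqrt\tau$.

Suppose $\hat u$ is within $\sqrt\tau$ of the preceding center. Then $\|u-\hat u\|\le(6+5\sqrt2)\sqrt\tau\le14\sqrt\tau$, so the new center lies in $Z$. In the first stage this holds because $\|u\|\le3$. Lemma 3, (7) and (8) then recover the new center to high accuracy.

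A stage takes $O((d/\tau)^{1/3}\Lambda)$ rounds, and these counts sum geometrically. The output step and a union bound complete the proof. ∎

### E. Proof of Lemma 4

Assume $\|W\|_F=1$. Let $j(t)=J(0,I+tW)$ and $K(t)=\nabla_w^2J(0,I+tW)$. By (3), $j'(t)=\operatorname{tr}(WK(t)(I+tW))$. Therefore

$$j''(0)=\operatorname{tr}(WK'(0))+\operatorname{tr}(WK(0)W)\le\sqrt d\,\|K'(0)\|+1 .$$

The distributional Hessian $\nabla^2\psi$ is a positive semidefinite matrix-valued measure. Expectations involving it denote integrals of the Gaussian density against this measure. Differentiating the density gives

$$K'(0)=\mathbb E[s\,\nabla^2\psi],\qquad s=\xi^\top W\xi-\operatorname{tr}W .$$

For an integer $n\ge1$, put $\lambda=12n$ and $\chi=(s/\lambda)^{2n}$. Since $|s|\le\lambda(1+\chi)$ and $K(0)\preceq I$, positivity of the Hessian gives

$$\|K'(0)\|\le\lambda\big(1+\mathbb E[\chi\operatorname{tr}\nabla^2\psi]\big).$$

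Gaussian hypercontractivity [19, Ch. 5] states that $\|s\|_{L^p}\le(p-1)\|s\|_{L^2}$ for polynomials of degree at most two and $p\ge2$. Here $\|s\|_{L^2}=\sqrt2$, so $\|s/\lambda\|_{L^{4n}}\le1/2$. Also $\|\nabla\chi\|\le|s/\lambda|^{2n-1}\|\xi\|$. Integration by parts and Cauchy–Schwarz now yield

$$\mathbb E[\chi\operatorname{tr}\nabla^2\psi]=\mathbb E\langle\nabla\psi,\ \chi\xi-\nabla\chi\rangle=O(Bd\,4^{-n}).$$

Take $n=\lceil\ln(2+dB)\rceil$. ∎

### F. Proof of Lemma 5

Strong convexity in $(x,A_1,A_2)$, together with (6) and (7), shows that the center is locally Lipschitz in $\tau$. It therefore suffices to bound its derivative almost everywhere.

Fix a point of differentiability $\tau_*$. Use the center $(m_i,A_i)$ at that point to define local coordinates, with $A_i$ symmetric. Dots denote derivatives in $\ln\tau$ at $\tau_*$, so $0\le\dot\kappa_i\le\kappa_i$. Let

$$J_i(w,T)=\bar\phi_i(m_i+A_iw,A_iT)/\tau_*,$$

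and let $q_i$ be its Hessian quadratic form at $(0,I)$.

**An energy bound.** By (3) and (5), along the path,

$$\nabla_TJ_i+\frac{\kappa_i}{2\tau_*}(A_i^2T_i+T_iA_i^2)=\frac{\tau}{\tau_*}T_i^{-1}.$$

Differentiate and pair with $\dot T_i$. Since $0\preceq\dot\kappa_iA_i^2/\tau_*\preceq I$,

$$\langle(\nabla_TJ_i)^{\boldsymbol\cdot},\dot T_i\rangle+\|\dot T_i\|_F^2\le\langle I-\dot\kappa_iA_i^2/\tau_*,\ \dot T_i\rangle\le\sqrt d\,\|\dot T_i\|_F .$$

When (4) is differentiated, the terms $\langle\dot u,\dot x\rangle$ cancel, leaving

$$\sum_i\langle(\nabla_m\bar\phi_i)^{\boldsymbol\cdot},\dot m_i\rangle=-\kappa_1\|\dot x\|^2-\dot\kappa_1\langle x,\dot x\rangle .$$

In FW-FP, the term $i=1$ on the left is nonnegative by convexity, and we drop it.

Divide the last display by $\tau_*$ and add the preceding inequalities. Using $\kappa_1\le\tau_*$ and $\|x\|\le1$, we obtain

$$\begin{aligned}V&:=\sum_i\big[q_i(\dot w_i,\dot T_i)+\|\dot T_i\|_F^2\big]+\frac{\kappa_1}{\tau_*}\|\dot x\|^2\\&\le\sqrt d\sum_i\|\dot T_i\|_F+\frac{\kappa_1}{\tau_*}\|\dot x\|\le\sqrt{(2d+1)V}.\end{aligned}$$

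Thus $V\le3d$.

**Speed of the means.** By $V\le3d$ and (6), both $\|\dot x\|$ and $\|A_1\dot T_1\|_F$ are at most $M\sqrt{\tau_*}$. By (4) and (7),

$$\|\dot u\|\le(1+\kappa_1)\|\dot x\|+\|A_1\dot T_1\|_F+\kappa_1\le2M^2\sqrt{\tau_*}.$$

Hence $\kappa_i\|\dot m_i\|^2/\tau_*\le3d$ for both values of $i$. Equation (5) says that $\nabla_w^2J_i(0,I)=I-\kappa_iA_i^2/\tau_*$. Consequently,

$$\|\dot w_i\|^2\le q_i(\dot w_i,0)+3d\le2q_i(\dot w_i,\dot T_i)+2q_i(0,\dot T_i)+3d=O(d^{3/2}\Lambda).$$

The last step applies Lemma 4 to $\psi(y)=\phi_i(m_i+A_iy)/\tau_*$, for which $B$ is polynomial.

Next, $\nabla_wJ_2=-A_2x/\tau_*$ along the path, and $q_2(y,0)\le\|y\|^2$. Cauchy–Schwarz for the form $q_2$ gives $\|A_2\dot x\|\le\tau_*\sqrt{3d}$.

**Integration.** The covariance $\Sigma_i$ satisfies

$$\|\Sigma_i^{-1/2}\dot\Sigma_i\Sigma_i^{-1/2}\|_F=2\|\dot T_i\|_F\le2\sqrt{3d}.$$

On an interval of length $\theta/\sqrt d$, it therefore changes by a factor of at most $e^{2\sqrt3\theta}\le1.04$ in the semidefinite order. Integrating the three speed bounds gives $4\theta$, $O(\theta\sqrt\Lambda\,d^{1/4})$ and $2\theta\tau$, respectively. For small $c_0$, the second is at most $d^{1/4}$. ∎

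### G. Proof of Theorem 2

Call an estimate *good* if the center has $\|w_i\|\le1/100$ and $\|T_i-I\|_F\le1/100$ in its local coordinates.

**The initial estimate is good.** At $\tau=M^{50}$ we have $T_i^{-2}=I+H_i/\kappa_i$. By Appendix A, $\|H_1\|\le1$ and $\|H_2\|\le\|A_2^{-1}\|\le2M^{-45}$. Hence $\|T_i-I\|_F\le\sqrt d/M\le1/100$.

Also $\|x\|\le1$, and $\|u\|\le M^{26}$ by (4) and (6). Thus $\|w_i\|\le M^{-19}$.

**A stage preserves goodness.** Consider a stage from $\tau$ to $\tau'$ that starts from a good estimate. By Lemma 5, the new center $z'$ satisfies

$$\|T_i'-I\|_F\le\|T_i'^{\,2}-I\|_F\le0.021+4.1\,\theta<1/10,\qquad\|w_i'\|\le2d^{1/4}.$$

So $z'\in Z$. By (6), the norm hypotheses of Lemma 3 hold. That lemma then gives

$$G(\bar z,z')\le M^{-18}\tau' . \tag{10}$$

By (8), $\|\bar T_i-T_i'\|_F\le2M^{-9}$ and $\|\bar x-x'\|\le M^{-8}\sqrt{\tau'}$. By (6) and (7), step 2(b) gives $\|\hat u-u'\|\le2M^{-7}\sqrt{\tau'}$.

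Applying (6) once more, all errors in the new local coordinates are at most $M^{-5}$. The new estimate is therefore good.

**Conclusion.** Each of the $O(\sqrt d\,\Lambda/\theta)$ stages has $R=O(d^{1/4})$. The total is $O(d^{2/3}\Lambda^{5/2})$ rounds.

Solve the last stage to high accuracy. By Lemma 1, its center has gap at most $(2d+1)/M\le\epsilon/2$. The output step and a union bound complete the proof. ∎

### H. Proofs of Lemma 6 and Theorem 3

**Proof of Lemma 6.** Let $b=A_2(x'-x)/\tau$, so that $\|b\|\le2\theta$ by Lemma 5. Write $v=v(g_0+u+A_2\xi)$. Equations (3) and (5) give

$$x'=x+(H_2+\kappa_2I)A_2b=\mathbb E[(1-\langle b,\xi\rangle)v]+\kappa_2A_2b .$$

Let $\omega$ be one minus the truncation of $\langle b,\xi\rangle$ to $[-1,1]$. Then $0\le\omega\le2$, and $\mathbb E\omega=1$ by symmetry. The Gaussian tail bound and (6) give

$$\|x'-\mathbb E[\omega v]\|\le e^{-1/(8\theta^2)}+\sqrt{\kappa_2\tau}\le M^{-30}+M^{-20}\sqrt\tau .$$

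If $\tau'=\tau$, then $b=0$ and this error is zero.

Now apply Lemma 2 to $\omega v$ and to $\omega$, viewed as functions of the query, using the samples that define $P$. The ratio of the two estimates is a convex combination of the answers, so it lies in $P$. It approximates $\mathbb E[\omega v]$ to high accuracy. ∎

**Proof of Theorem 3.** Follow Appendix G. Since $\|u'\|\le1+\kappa_1\le2M$, the new center meets every constraint of $Z$ except possibly $x'\in P$.

Let $z''\in Z$ be obtained from $z'$ by replacing $x'$ with its nearest point $x''$ in $P$. By Lemma 6,

$$\begin{aligned}G(\bar z,z')-G(\bar z,z'')&=\Psi(z'')-\Psi(z')+\langle x'-x'',\bar u\rangle\\&\le4M\|x'-x''\|\le8M^{-19}\sqrt\tau\le0.9\,M^{-18}\tau' .\end{aligned}$$

The last inequality uses $\tau\ge1/M$, $M\ge100$ and $\tau\le1.02\,\tau'$. Lemma 3 bounds $G(\bar z,z'')$ by $0.1M^{-18}\tau'$. So (10) holds, and goodness is preserved.

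In the repeated final stage, Lemma 6 makes $\|x'-x''\|$ arbitrarily polynomially small. The last center is therefore known to high accuracy, and the output step applies. Every gradient is taken at $x_0$ or in one of the hulls $P\subset\mathcal X$. ∎

### I. Proof of Theorem 4

**The instance.** Let $n=8(k+1)$, $\gamma=1/(6n)$ and $r_i=3\gamma(n-i)\le1/2$. Draw uniformly random orthonormal vectors $e_1,\dots,e_n$. Let $\Pi_i$ be the projection onto the orthogonal complement of $e_1,\dots,e_i$. Define

$$B_i=\{y:\ \Pi_iy=y,\ \|y\|\le1,\ |\langle y,e_j\rangle|\le\gamma\text{ for }j>i\},\qquad\mathcal X=\operatorname{conv}\bigcup_{i\le n}(e_i+r_iB_i).$$

All points of $\mathcal X$ have norm at most $3/2$. The starting point is $e_1$.

For a query $g=-q$, the oracle maximizes $\langle q,e_i+r_iy\rangle$ over $i$ and $y\in B_i$. It breaks ties by the smallest $i$, and then by the smallest $\|y\|$.

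**A simulated oracle.** Fix the random seed of the method. In round $t$, answer by the same rule, but allow only pieces $i\le t+1$ and omit the constraints indexed by $j>t+1$. The queries of round $t$ then depend only on $e_1,\dots,e_t$, and the answers only on $e_1,\dots,e_{t+1}$.

A uniform unit vector $e$ in dimension $m$ satisfies $\Pr(|\langle a,e\rangle|>s\|a\|)\le2e^{-ms^2/2}$. For large $C$, a union bound shows that the following all hold with probability at least $1/2$.

- (a) Each query $q$ of round $t$ has $|\langle q,e_j\rangle|\le\frac\gamma2\|\Pi_tq\|$ for $j>t$.
- (b) Each $y$ selected in round $t$ has $|\langle y,e_j\rangle|\le\gamma$ for $j>t+1$.
- (c) The output $x$ has $|\langle x,e_j\rangle|\le\frac\gamma2\|x\|$ for $j>k+1$.

**The simulation is exact on this event.** Put $\nu=\|\Pi_{t+1}q\|$. By (a), $\nu\ge\|\Pi_tq\|/2$, so $|\langle q,e_j\rangle|\le\gamma\nu$ for $j>t$.

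The simulated piece $t+1$ has value at least $(r_{t+1}-\gamma)\nu$. Every true piece $i>t+1$ has value at most $(r_i+\gamma)\nu$, which is no larger. By (b), the selected $y$ also meets the omitted constraints. The two oracles therefore give the same answers.

**The error.** A feasible output has the form $x=\sum_i\lambda_i(e_i+r_iy_i)$, with convex weights $\lambda_i$ and $y_i\in B_i$. Hence $|\langle x,e_j\rangle-\lambda_j|\le\gamma/2$ for every $j$.

By (c), $\lambda_j\le2\gamma$ for $j>k+1$. It follows that

$$\sum_{j\le k+1}\langle x,e_j\rangle\ge1-2n\gamma\ge\tfrac12,$$

so $f(x)\ge1/(8(k+1))$. The mean of the $e_i$ is feasible, so $f(x^*)\le1/(2n)$. Thus

$$f(x)-f(x^*)\ge\frac1{16(k+1)}=\frac{LD^2}{144(k+1)} .$$

Averaging over the seed and the vectors $e_i$ yields a fixed instance with the stated property. ∎
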